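# Prescribing the Limits of SUMT Trajectories

Claude

*Autonomous unpublished manuscript*

## Abstract

The limit of a logarithmic barrier (SUMT) trajectory depends on the constraints chosen to describe the feasibility region. We ask which limits one description of a given convex body, without additional variables, can produce for all linear objectives simultaneously.

For linear descriptions of a polytope, the attainable limits are characterized by a theorem of alternatives, which for a triangle becomes an explicit inequality version of Ceva's condition. For every $d$ there is a dodecagon for which no system of concave polynomial constraints of degree at most $d$ makes the limit on each edge its midpoint. If arbitrary constraints with rank-integrity are admitted, the attainable limits on a polytope are exactly the choices of one relative interior point in each face. On any body having such a description, their uniform closure consists of the choices that depend continuously on the face. With arbitrary concave constraints, not necessarily differentiable, a choice of optimal solutions is attainable exactly when it is a function of Baire class one of the objective.

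**Keywords:** analytic center, Baire class one, barrier function, convex programming, rank-integrity, redundant constraint, SUMT, trajectory.

## 1. Introduction

Let $K\subset R^n$, $n\ge2$, be a compact convex set with interior points, and let $S$ be the unit sphere. We study the family of programming problems

$$(1.1)\qquad \text{Maximize } c^Tx\quad\text{subject to}\quad g_i(x)\ge0,\quad i=1,\dots,m,$$

as $c$ ranges over $S$. The list $g_1,\dots,g_m$ is a "*description*" of $K$ if the $g_i$ are finite and concave on $R^n$, the feasibility region of (1.1) is $K$, and some point satisfies all constraints strictly. Repeated and redundant constraints are allowed. The optimality region $F(c)$ of (1.1) will be called a "*face*", and $\mathcal F=\{F(c):c\in S\}$.

The Sequential Unconstrained Minimization Technique (SUMT) of Fiacco and McCormick [7] follows the minimizers $x(c,r)$ of

$$(1.2)\qquad L(x,r)=-c^Tx-r\sum_{i=1}^m\ln g_i(x),\qquad r>0.$$

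As $r\to0$, their accumulation points lie in $F(c)$. A map $\lambda:S\to K$ with $\lambda(c)\in F(c)$ is a "*rule*" for choosing among optimal solutions. A description "*realizes*" $\lambda$ if all minimizers of (1.2) are unique and

$$(1.3)\qquad \lim_{r\to0}x(c,r)=\lambda(c)\quad\text{for every } c\in S.$$

For linear descriptions, the limit is the analytic center of $F(c)$ (Megiddo [11], Adler and Monteiro [1], Witzgall, Boggs, and Domich [14]). McCormick and Witzgall [10] extended this to functions with "rank-integrity". They also stress that analytic centers belong to systems of constraints rather than to sets, and that a redundant constraint can move them. This suggests a converse question. *Which rules can be realized by a suitable description of $K$?* Can the description be chosen, for instance, so that SUMT always returns the centroid of the optimal face?

For one center or one trajectory, much is known. Weights move the analytic center of a polytope to any interior point (see Atkinson and Vaidya [2]). Caron, Greenberg, and Holder [5] analyze the effect of repeating a constraint, and Deza, Nematollahi, Peyghami, and Terlaky [6] use redundant constraints to lead a trajectory past all vertices of a Klee–Minty cube. Limits other than the analytic center occur in [10]. Divergent trajectories were constructed by Gilbert, Gonzaga, and Karas [8] and, for Legendre barriers, by Bolte and Pauwels [4]. In our question the same constraints act on all faces at once, and we know of no earlier treatment of it.

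The answer depends on the class of constraints admitted, and we proceed from the smallest class to the largest. Section 2 collects facts about analytic centers, and Section 3 examines cycles of edges. Theorem 1, in Section 4, characterizes the rules realized by linear descriptions of a polytope. Theorem 2, in Section 5, gives for each degree bound a dodecagon on which concave polynomial constraints cannot realize the centroid rule. Theorem 3, in Section 6, determines the rules realized under rank-integrity, exactly for polytopes and up to uniform approximation for other bodies. Theorem 4, in Section 7, determines exactly the rules realized by arbitrary descriptions of any convex body.

## 2. Analytic Centers of Faces

A concave function $g$ on $R^n$ has "*rank-integrity*" if, whenever it is constant on a segment of positive length, it is constant on every line parallel to that segment. Its directions of constancy then form a subspace. A description has rank-integrity if all its constraint functions do.

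By a "*concave polynomial*" we mean one that is concave on all of $R^n$. Such a function has rank-integrity. Indeed, constancy on a segment extends to the line through it, and a concave function that is constant on a line is constant on all parallel lines ([12], Section 8).

For a face $F$, let $T_F$ be the subspace parallel to its affine hull, let $N(F)$ index the constraints that do not vanish identically on $F$, and put

$$\Pi_F(x)=\prod_{i\in N(F)}g_i(x).$$

If $x\in\operatorname{relint}F$, then $i\in N(F)$ exactly when $g_i(x)>0$. We use the following result of McCormick and Witzgall ([10], (4.6), (4.8), (5.3)).

(2.1) *For a description with rank-integrity, the minimizers $x(c,r)$ are unique. The function $\Pi_F$ has a unique maximizer $\alpha(F)$ on $F$, the "analytic center". It lies in $\operatorname{relint}F$, and $x(c,r)\to\alpha[F(c)]$ as $r\to0$.*

A rule that depends on $c$ only through $F(c)$ is a "*face rule*", written $\lambda(F)$. It is "*interior*" if always $\lambda(F)\in\operatorname{relint}F$. It is "*continuous*" if it is continuous for the Hausdorff metric on $\mathcal F$.

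Let $\mathcal G$ be a finite family of faces with prescribed points $x_F\in\operatorname{relint}F$, and put $W=\prod_{F\in\mathcal G}T_F$. For $v=(v_F)\in W$ and a differentiable concave function $g$ that is nonnegative on $K$, define

$$(2.2)\qquad R_v(g)=\sum_{F\in\mathcal G:\ g(x_F)>0}\frac{\nabla g(x_F)^Tv_F}{g(x_F)}.$$

Since $\ln\Pi_F$ is concave, its stationary points in $\operatorname{relint}F$ are its maximizers. Hence,

(2.3) *for a differentiable description with rank-integrity, $\alpha(F)=x_F$ holds for all $F\in\mathcal G$ if and only if*

$$\sum_{i=1}^mR_v(g_i)=0\quad\text{for all }v\in W.$$

## 3. Examples on Cycles of Edges

Let $p_1,\dots,p_k$, $k\ge3$, be distinct vertices of a polytope $K$ such that each $[p_i,p_{i+1}]$ is an edge, with indices taken modulo $k$. Consider the points

$$(3.1)\qquad x_i=s_ip_i+t_ip_{i+1},\qquad s_i,t_i>0,\quad s_i+t_i=1.$$

Suppose first that $K$ is a triangle with barycentric coordinates $y_1,y_2,y_3$. If the constraint $y_i\ge0$ is listed $k_i$ times, the centers of the edges satisfy $t_i/s_i=k_{i+1}/k_i$. They therefore obey Ceva's condition $t_1t_2t_3=s_1s_2s_3$.

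Other redundant constraints break this condition. List each $y_i\ge0$ once and each $y_i+\varepsilon y_{i+1}\ge0$ exactly $j$ times. On every edge, $\Pi_F$ is then proportional to

$$(st)^{j+1}(s+\varepsilon t)^j.$$

Thus $t_1=t_2=t_3$, and the common value approaches $1/3$ as $j\to\infty$ and $\varepsilon\to0$. It will turn out that no linear description reaches or passes $1/3$. The reason is the following inequality.

(3.2) *Suppose that*

$$(3.3)\qquad \frac1{t_i}\ \ge\ \sum_{j\ne i}\frac1{s_j}\qquad\text{for } i=1,\dots,k.$$

*Then the vectors $v_i=p_{i+1}-p_i$, attached to the points (3.1), satisfy $R_v(g)\ge0$ for every affine $g$ that is positive on $K$.*

*Proof.* Put

$$z_i=\frac{g(p_{i+1})}{g(x_i)},\qquad z_i'=\frac{g(p_i)}{g(x_i)}=\frac{1-t_iz_i}{s_i}.$$

Then $\prod z_i=\prod z_i'$ and $R_v(g)=\sum(z_i-z_i')=\sum(z_i-1)/s_i$.

Let $Q=\sum_j1/s_j$ and $w_j=1/(s_jQ)$. Condition (3.3) says that $w_i\ge t_i$. With Kronecker's $\delta_{ij}$, the matrix

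$$M_{ij}=\frac{w_j-t_i\delta_{ij}}{s_i}$$

is therefore nonnegative. Its row sums are $(1-t_i)/s_i=1$, and its column sums are $w_jQ-t_j/s_j=1$.

If $R_v(g)<0$, then $\sum w_jz_j<1$. By the inequality of the arithmetic and geometric means,

$$z_i'>\sum_jM_{ij}z_j\ge\prod_jz_j^{M_{ij}}.$$

Multiplying over $i$ gives $\prod z_i'>\prod z_j$, a contradiction. $\square$

## 4. Limits for Linear Descriptions

In this section $K$ is a polytope. For the purpose of an induction, we allow any dimension, and we allow $K$ itself to belong to $\mathcal G$. Its analytic center maximizes $\prod_ig_i$, so (2.3) remains valid.

Let $\mathcal A$ be the open convex set of affine functions that are positive on $K$. An "*obstruction*" for the points $x_F$ is a vector $v\in W$ with

$$(4.1)\qquad v\ne0,\qquad R_v(g)\ge0\quad\text{for all }g\in\mathcal A.$$

(4.2) *If the points $x_F$ are the analytic centers for some linear description, they have no obstruction.*

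*Proof.* We use induction on $\dim K$. In dimension zero, $W=\{0\}$. In general, suppose that $R_v\ge0$ on $\mathcal A$. We show that $v=0$.

If $g_i(x_F)=0$, then $g_i$ vanishes on $F$ and $\nabla g_i^Tv_F=0$. Hence

$$R_v(g_i)=\lim_{\varepsilon\downarrow0}R_v(g_i+\varepsilon)\ge0.$$

By (2.3), $R_v(g_i)=0$ for every $i$.

Let $K'$ be a facet of $K$. It is the zero set in $K$ of some $g_i$. If $g$ is affine and positive on $K'$, then $g_i+\varepsilon g\in\mathcal A$ for small $\varepsilon>0$, and

$$0\le\lim_{\varepsilon\downarrow0}R_v(g_i+\varepsilon g)=R_v(g_i)+\sum_{F\subseteq K'}\frac{\nabla g^Tv_F}{g(x_F)}=\sum_{F\subseteq K'}\frac{\nabla g^Tv_F}{g(x_F)}.$$

The constraints that do not vanish on $K'$ describe $K'$ within its affine hull, and they give the same centers on its faces. By induction, $v_F=0$ whenever $F\subseteq K'$.

Only the component $v_K$, if present, remains. The function $g(x)=1-\varepsilon v_K^T(x-x_K)$ shows that it vanishes too. $\square$

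Constraints can only be listed an integral number of times, so the converse requires more than a separation theorem. We use a standard argument for additive semigroups with interior points.

(4.3) *If there is no obstruction, then any linear description can be extended by finitely many constraints from $\mathcal A$ so that the $x_F$ become the analytic centers.*

*Proof.* Define $\Phi(g)\in W$ by $\Phi(g)^Tv=R_v(g)$ for $v\in W$. Let $\Sigma$ be the set of finite sums of elements of $\Phi(\mathcal A)$. By (2.3), it suffices to show that $y=-\sum_i\Phi(g_i)$ lies in $\Sigma$.

The ranges of the differentials of $\Phi$ at the points of $\mathcal A$ span $W$. Otherwise some $v\ne0$ would make $R_v$ constant on $\mathcal A$, equal to $R_v(1)=0$, and $v$ would be an obstruction. Hence, for some $l$, the map

$$(h_1,\dots,h_l)\mapsto\Phi(h_1)+\dots+\Phi(h_l)$$

has a surjective differential somewhere in $\mathcal A^l$. So $\Sigma$ contains a ball $B(z,\rho)$ with $\rho>0$, and with it $B(jz,j\rho)$ for all positive integers $j$.

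Since there is no obstruction, the convex cone generated by $\Phi(\mathcal A)$ lies in no half-space and equals $W$. Write $-z=\sum_\nu a_\nu\Phi(u_\nu)$ with $a_\nu\ge0$ and $u_\nu\in\mathcal A$. The point

$$y-\sum_\nu\lfloor ja_\nu\rfloor\,\Phi(u_\nu)$$

stays within a bounded distance of $jz$ as $j\to\infty$. It therefore lies in $\Sigma$ for large $j$, and so does $y$. $\square$

(4.4) **Theorem 1:** *Let $K$ be a polytope, and let points $x_F\in\operatorname{relint}F$ be prescribed on some or all of its faces. There is a linear description whose trajectories converge to $x_F$ whenever $F$ is the optimal face if and only if there is no obstruction (4.1). The attainable families $(x_F)$ form an open subset of $\prod_F\operatorname{relint}F$.*

*Proof.* Combine (2.1), (4.2) and (4.3). Obstructions can be normalized by $\|v\|=1$, so having one is a closed condition on the points $x_F$. $\square$

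On cycles of edges the criterion becomes explicit.

(4.5) *The points (3.1) are not attainable by a linear description if (3.3) holds, or if (3.3) holds with the letters $s$ and $t$ exchanged. If $K$ is a simplex, they are attainable in all other cases. In particular, equal parameters $t_i=t$ are attainable on a simplex exactly when $1/k<t<1-1/k$.*

*Proof.* The first assertion follows from (3.2) and Theorem 1, applied to both orientations of the cycle.

Let $K$ be a simplex and $v$ an obstruction. Testing with $g=1+\varepsilon a^Tx$ for all $a$ and small $\varepsilon$ gives $\sum v_i=0$. The vertices are affinely independent, so $v_i=\kappa(p_{i+1}-p_i)$ with one $\kappa\ne0$. Reversing the orientation if necessary, we may take $\kappa=1$.

The values $g(p_j)$ can be arbitrary positive numbers. Fix $i$ and let $g(p_{j+1})/g(p_j)\to0$ for all $j\ne i$. Then $R_v(g)\to1/t_i-\sum_{j\ne i}1/s_j$, which proves (3.3). $\square$

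Nearest points supply a class of positive examples.

(4.6) *Suppose that the orthogonal projection $x_F$ of a fixed point onto the affine hull of $F$ lies in $\operatorname{relint}F$ for each $F\in\mathcal G$. Then the $x_F$ are attainable by a linear description. In particular, every polygon inscribed in an ellipse has a linear description that realizes the centroid rule.*

*Proof.* Take the fixed point as origin, so that $x_F\perp T_F$. For an obstruction $v$, the rational function

$$a\mapsto R_v(1+a^Tx)=\sum_F\frac{a^Tv_F}{1+a^Tx_F}$$

is nonnegative on a small ball about $0$. By symmetry, the mean of $a/(1+a^Tx_F)$ over the ball is a multiple of $x_F$. So the function has mean zero and vanishes identically.

The $x_F$ are distinct. For $x_F\ne0$, the absence of a pole along the hyperplane $a^Tx_F=-1$ forces $v_F=0$. At most one term then remains, and it must vanish too. This contradicts $v\ne0$.

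For the last assertion, map the ellipse affinely to a circle and project its center. $\square$

## 5. A Counterexample for Constraints of Bounded Degree

Any notion of center that depends only on the optimal face, and commutes with isometries, assigns to a segment its midpoint. We now show that constraints of bounded degree cannot always produce midpoints.

Fix $d\ge1$. We shall use the following fact.

(5.1) *A concave polynomial on $R^2$ that is affine (constant) on each of two nonparallel segments is affine (constant).*

Indeed, it is affine on the two lines through the segments. Subtracting the affine function that agrees with it on both lines leaves zero, by rank-integrity.

For a concave polynomial $\varphi\not\equiv0$ in one variable, nonnegative on $[0,1]$, and for $0<\varepsilon\le1/10$, put

$$\Gamma(\varphi)=\varepsilon\left[(\ln\varphi)'(\varepsilon)-(\ln\varphi)'(1-\varepsilon)\right].$$

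Since $(\ln\varphi)''\le-(\varphi'/\varphi)^2$, we have $\Gamma(\varphi)\ge0$, with equality only for constant $\varphi$. We fix $\varepsilon$ so small that

$$(5.2)\qquad \Gamma(\varphi)\ge3/4\quad\text{whenever }\deg\varphi\le d\text{ and }\varphi(0)=0.$$

To see that this is possible, normalize $\max_{[0,1]}\varphi=1$. Then $\varphi'(0)\ge1$, and $|\varphi''|$ is bounded on $[0,1]$ in terms of $d$. For small $\varepsilon$ we thus have $\varphi'(\varepsilon)\ge\frac78\varphi'(0)$, while $\varphi(\varepsilon)\le\varepsilon\varphi'(0)$. Concavity also gives $(\ln\varphi)'(1-\varepsilon)\le1/(1-\varepsilon)$. So $\Gamma(\varphi)\ge\frac78-\frac19>\frac34$.

Let $\Delta$ be an equilateral triangle with vertices $A_1,A_2,A_3$ and center $0$. For $i\ne j$ define

$$C_{ij}=\tfrac12(1+\delta)(A_i+A_j),\qquad D_{ij}=(1+\eta)\left[A_i+4\varepsilon(C_{ij}-A_i)\right].$$

For $0<\delta<1$, the $A_i$ and $C_{ij}$ are the vertices of a convex hexagon $H_\delta\supset\Delta$. For small $\eta>0$, they and the six points $D_{ij}$ are the vertices of a convex dodecagon $K(\delta,\eta)\supset H_\delta$.

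Put $v_{ij}=\frac12(D_{ij}-A_i)$, so that $x_{ij}=A_i+v_{ij}$ is the midpoint of the edge $[A_i,D_{ij}]$. By rotational symmetry, $\sum v_{ij}=0$. For a concave polynomial $q$ that is nonnegative on the dodecagon, (2.2) becomes

$$R_v(q)=\sum_{i\ne j}\tau_{ij},\qquad \tau_{ij}=\frac{\nabla q(x_{ij})^Tv_{ij}}{q(x_{ij})},$$

with $\tau_{ij}=0$ if $q(x_{ij})=0$. Concavity and $q(D_{ij})\ge0$ give $\tau_{ij}\ge-1$.

Scaling $q$ does not change the $\tau_{ij}$. We may therefore work in the compact set $\mathcal Q$ of concave polynomials of degree at most $d$ that are nonnegative on $\Delta$ and have maximum $1$ there.

(5.3) *For each $\delta$ and all sufficiently small $\eta>0$, every $q\in\mathcal Q$ that is nonnegative on $K(\delta,\eta)$ satisfies $\tau_{ij}+\tau_{ji}\ge-4/3$ for all $i\ne j$.*

*Proof.* Otherwise there are counterexamples, for one pair $i,j$, with $\eta\to0$ and $q\to q_0\in\mathcal Q$. The limit is nonnegative on $H_\delta$. By (5.1), it does not vanish identically on both $[A_i,C_{ij}]$ and $[A_j,C_{ij}]$.

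Suppose it does not vanish identically on the first. Then it is positive at the limit of $x_{ij}$, and $\tau_{ij}$ converges. At $\eta=0$ we have

$$C_{ij}-x_{ij}=\frac{1-2\varepsilon}{2\varepsilon}\,v_{ij}.$$

So $q_0(C_{ij})\ge0$ gives $\lim\tau_{ij}\ge-2\varepsilon/(1-2\varepsilon)\ge-1/4$. Together with $\tau_{ji}\ge-1$, this is a contradiction. $\square$

(5.4) *For suitable $\delta$ and $\eta$, every nonconstant $q\in\mathcal Q$ that is nonnegative on $K(\delta,\eta)$ satisfies $R_v(q)>0$.*

*Proof.* For each $\delta$, choose $\eta<\delta$ as in (5.3). If the assertion fails, there is a sequence $\delta\to0$ with nonconstant $q\to q_0\in\mathcal Q$ and $R_v(q)\le0$. Along it, $v_{ij}\to\varepsilon(A_j-A_i)$.

Put $\varphi_{ij}(t)=q_0[A_i+t(A_j-A_i)]$. If $\varphi_{ij}\not\equiv0$, then $\tau_{ij}+\tau_{ji}\to\Gamma(\varphi_{ij})$. There are three cases.

(i) *$q_0$ vanishes on a side, say $[A_1,A_2]$.* By (5.1), $\varphi_{13}$ and $\varphi_{23}$ are not identically zero. Both vanish at $0$. By (5.2) and (5.3),

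$$\liminf R_v(q)\ge\tfrac34+\tfrac34-\tfrac43>0.$$

(ii) *$q_0$ is nonconstant and vanishes identically on no side.* Then $R_v(q)\to\sum_{i<j}\Gamma(\varphi_{ij})$, which is positive by (5.1).

(iii) *$q_0\equiv1$.* Rescale so that $q(x)=1+b^Tx+p(x)$, where $p$ is concave and has no terms of degree below two. With any norm on polynomials of degree at most $d$, put $\nu=\|b\|^2+\|p\|$. Then $0<\nu\to0$. Along a subsequence, $b/\sqrt\nu\to b_0$ and $p/\nu\to p_0$, and these limits are not both zero. So

$$u(x)=p_0(x)-\tfrac12(b_0^Tx)^2$$

is a concave polynomial that is not affine. Uniformly on bounded sets,

$$\frac{\nabla^2\ln q}{\nu}=\frac{\nabla^2p}{\nu q}-\frac{\nabla q\,\nabla q^T}{\nu q^2}\ \longrightarrow\ \nabla^2u.$$

Write $\psi_{ij}(t)=u[A_i+t(A_j-A_i)]$. Since $\sum v_{ij}=0$,

$$\frac{R_v(q)}{\nu}=\sum_{i\ne j}\frac{v_{ij}^T\left[\nabla\ln q(x_{ij})-\nabla\ln q(0)\right]}{\nu}\ \longrightarrow\ \varepsilon\sum_{i<j}\left[\psi_{ij}'(\varepsilon)-\psi_{ij}'(1-\varepsilon)\right].$$

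This limit is positive by concavity and (5.1).

Each case contradicts $R_v(q)\le0$. $\square$

(5.5) **Theorem 2:** *For every $d\ge1$ there is a convex dodecagon for which no description by concave polynomials of degree at most $d$, however many, makes the midpoint of every edge the trajectory limit on that edge.*

*Proof.* Take the dodecagon of (5.4). Constant constraints have $R_v(g_i)=0$. Nonconstant constraints, of which there is at least one, have $R_v(g_i)>0$. By (2.3), the six midpoints $x_{ij}$ are not all analytic centers, and (2.1) completes the proof. $\square$

## 6. Limits under Rank-Integrity

The obstructions of the preceding sections disappear once the degree is unrestricted. We need a familiar approximation fact.

(6.1) *Every concave function on $R^n$ is, on any given ball, a uniform limit of concave polynomials.*

*Proof.* Let the ball be $\|x\|\le\rho$. Mollify the function and subtract a small multiple of $\|x\|^2$. Approximate the result in the $C^2$ norm on $\|x\|\le3\rho$ by a polynomial $p$ that is concave there. For large $j$, the Hessian of $(\|x\|/2\rho)^{2j}$ dominates that of $p$ on $\|x\|\ge3\rho$. Thus $p-(\|x\|/2\rho)^{2j}$ is concave on $R^n$, and it tends to $p$ uniformly on $\|x\|\le\rho$. $\square$

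For the rest of this section, fix a description of $K$ with rank-integrity. Let $V_i$ be the subspace of directions of constancy of $g_i$, and put $V_I=\bigcap_{i\in I}V_i$.

(6.2) *If $x\in K$, $I\ne\emptyset$, and $g_i(x)=0$ for $i\in I$, then $K\cap(x+V_I)\in\mathcal F$.*

*Proof.* For $i\in I$, let $a_i$ be a supergradient of $g_i$ at $x$. Then $a_i\perp V_i$, and

$$0\le g_i(y)\le a_i^T(y-x)\quad\text{for }y\in K.$$

If $a_i^T(y-x)=0$, then $g_i$ vanishes on $[x,y]$, so $y-x\in V_i$. The vector $a=\sum_{i\in I}a_i$ is nonzero because a strictly feasible point exists. Hence $K\cap(x+V_I)=F(-a/\|a\|)$. $\square$

For a boundary point $x$, let $I(x)$ index the constraints active at $x$, and put $F_x=K\cap(x+V_{I(x)})$. This face has dimension $\dim V_{I(x)}$ and is the unique face with $x$ in its relative interior. If $x\in F\in\mathcal F$, then $F_x\subseteq F$, and the dimensions agree only if $F_x=F$.

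Next we show that the realized rules are continuous. A continuity result for centers of linear systems is given in [14], and related stability results are in Bank et al. [3]. The translation used below is the device of [10], Section 5.

(6.3) *The space $\mathcal F$ is compact in the Hausdorff metric, and $\alpha$ is continuous on it.*

*Proof.* Given faces $F_k$, put $x_k=\alpha(F_k)$. Pass to a subsequence with constant $I(x_k)=I$ and $x_k\to\bar x$. Then $F_k=K\cap(x_k+V_I)$, and $F=K\cap(\bar x+V_I)$ is a face by (6.2). It suffices to prove that $F_k\to F$ and $\bar x=\alpha(F)$.

Limits of points of the $F_k$ lie in $F$. Conversely, let $y\in\operatorname{relint}F$ and $y_k=x_k+y-\bar x$. If $i\notin N(F)$, then $y-\bar x\in V_i$, so $g_i(y_k)=g_i(x_k)$. If $i\in N(F)$, then $g_i(y_k)\to g_i(y)>0$. Hence $y_k\in F_k$ for large $k$, which proves $F_k\to F$.

Moreover, $\Pi_{F_k}(y_k)\le\Pi_{F_k}(x_k)$ and $N(F)\subseteq N(F_k)$. Cancel the equal positive factors with $i\in N(F_k)\setminus N(F)$ and let $k\to\infty$. This gives $\Pi_F(y)\le\Pi_F(\bar x)$, so $\bar x=\alpha(F)$. $\square$

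For the converse we use a theorem of Strassen [13]. Let $\pi_1,\pi_2$ be compactly supported probability measures on $R^n$ with $\int q\,d\pi_2\le\int q\,d\pi_1$ for all concave $q$. Then there is a Markov kernel $P(y,\cdot)$ that carries $\pi_1$ to $\pi_2$ and has mean $y$ for $\pi_1$-almost every $y$.

(6.4) *Let $\mu$ be a continuous interior face rule, and let $\varepsilon>0$. There is a concave polynomial $q$, positive on $K$, such that $q[\mu(F)]>q(y)$ on the compact set*

$$\Omega=\{(F,y):F\in\mathcal F,\ y\in F,\ \|y-\mu(F)\|\ge\varepsilon\}.$$

*Proof.* We may assume $\Omega\ne\emptyset$. By (6.1), and since constants may be added, it suffices to find any concave $q$ satisfying the inequality.

Suppose there is none. The functions $(F,y)\mapsto q[\mu(F)]-q(y)$, with $q$ concave, then form a convex cone in $C(\Omega)$ that misses the open cone of positive functions. Separation yields a probability measure on $\Omega$, that is, a random pair $(F,Y)$, with

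$$E\,q[\mu(F)]\le E\,q(Y)\quad\text{for all concave }q.$$

Given $(F,Y)$, draw $X$ from Strassen's kernel $P(Y,\cdot)$. Then $X$ has the distribution of $\mu(F)$, and $E(X\mid F,Y)=Y$. The following statements hold almost surely.

Since $X\in K$ and its conditional mean lies in the face $F$, we have $X\in F$. Thus

$$\dim F_X\le\dim F=\dim F_{\mu(F)}.$$

The function $x\mapsto\dim F_x$ is Borel, being determined by $I(x)$. The two sides therefore have the same distribution, and so they are equal. Hence $F_X=F$.

Now $X$ lies in the compact set $\mu(\mathcal F)$, say $X=\mu(G)$. Since $\mu$ is interior, $G=F_X=F$. So $X=\mu(F)$, and $Y=E(X\mid F,Y)=\mu(F)$. This contradicts $(F,Y)\in\Omega$. $\square$

(6.5) **Theorem 3:** *Suppose that $K$ has a description with rank-integrity.*

*(i) The uniform limits of rules realized by such descriptions are exactly the continuous face rules.*

*(ii) If $K$ is a polytope, the rules realized by such descriptions are exactly the interior face rules.*

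*In both parts it suffices to append, to any given description with rank-integrity, copies of one concave polynomial that is positive on $K$.*

*Proof.* Necessity follows from (2.1) and (6.3).

(i) Let $\lambda$ be a continuous face rule and $\varepsilon>0$. For small $\theta\in(0,1)$, the rule $\mu=(1-\theta)\lambda+\theta\alpha$ is continuous, interior, and within $\varepsilon$ of $\lambda$. By concavity of the $g_i$,

$$\Pi_F[\mu(F)]\ge\theta^m\,\Pi_F[\alpha(F)]\ge\theta^m\,\Pi_F(y)\quad\text{for }y\in F.$$

Take $q$ from (6.4). By compactness, $q[\mu(F)]\ge(1+\kappa)q(y)$ on $\Omega$ for some $\kappa>0$. Append $k$ copies of $q$, where $(1+\kappa)^k\theta^m>1$. Then $\Pi_Fq^k$ is larger at $\mu(F)$ than at any $y$ with $(F,y)\in\Omega$. So every new analytic center is within $2\varepsilon$ of $\lambda(F)$.

(ii) Let $x_F\in\operatorname{relint}F$ be prescribed for all $F\in\mathcal F$, and let $p_F$ be a supergradient of $\ln\Pi_F$ at $x_F$. Choose a positive integer $k$ so large that

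$$\ell_F(y)=1-p_F^T(y-x_F)/k$$

is positive on $F$ for every $F$. For a function $q$ differentiable at the points $x_F$, let $J(q)\in W$ have as its $F$-component the orthogonal projection onto $T_F$ of

$$k\nabla q(x_F)+q(x_F)p_F.$$

The map $J$ is linear. If $q$ is a concave polynomial, positive on $K$, with $J(q)=0$, then each $x_F$ maximizes $\ln\Pi_F+k\ln q$ on $F$. It remains to find such a $q$.

Let $s_F$ be affine, zero on $F$, and positive on $K\setminus F$. Put

$$A_F=\Lambda^{\dim F}\ell_F+Ms_F,$$

so that $A_G(x_G)=\Lambda^{\dim G}$. For large $\Lambda$ we have $A_F(x_G)>A_G(x_G)$ whenever $G\subsetneq F$. If $G\not\subseteq F$, then $s_F(x_G)>0$, so the same inequality holds once $M$ is large. For large $M$, every $A_F$ is also positive on $K$.

Thus $\min_FA_F$ is concave, positive on $K$, and equal to $A_F$ near $x_F$. These properties persist under small perturbations. For small $w\in W$, the function

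$$q_w(y)=\min_F\left[A_F(y)+w_F^T(y-x_F)\right]$$

is concave, positive on $K$, and affine near each $x_F$, with $J(q_w)=kw$.

By (6.1), approximate $q_w$ by concave polynomials on a neighborhood of $K$. Their gradients converge at the $x_F$ ([12], Theorem 25.7). Hence the convex set

$$\{J(q): q\text{ a concave polynomial, positive on }K\}$$

has $0$ in the interior of its closure. Since $W$ is finite-dimensional, the set contains $0$. $\square$

In particular, every polytope has a description by concave polynomials that realizes the centroid rule. By Theorem 2, the degree required is unbounded even among dodecagons.

## 7. Limits for Arbitrary Descriptions

Now let $K$ be any convex body, translated so that $0\in\operatorname{int}K$. Let $h(c)=\max_{x\in K}c^Tx$ be its support function. We shall build one constraint function by interpolating its level sets, a classical technique (see Kannai [9], and [4] for its use in counterexamples). The additional ingredient is a family of level sets whose support points are controlled in all directions at once.

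(7.1) *Let $\xi:S\to R^n$ be continuous, and let $\varepsilon>0$. There is a sublinear function $\tilde h$ on $R^n$, differentiable away from $0$, such that for all $c\in S$ and $y\in F(c)$,*

$$|\tilde h(c)-h(c)|\le\varepsilon,\qquad\|\nabla\tilde h(c)-y\|\le\|\xi(c)-y\|+\varepsilon.$$

*Proof.* By uniform approximation, we may assume that $\xi$ is smooth. For $x\in K$ put

$$\phi_x(c)=M\|c\|-\tfrac12\|c\|\,\big\|x-\xi(c/\|c\|)\big\|^2,\qquad\phi_x(0)=0.$$

Both terms are positively homogeneous of degree one, so their Hessians at $c\in S$ annihilate $c$. The Hessian of $\|c\|$ is the identity on $c^\perp$. That of the second term is bounded uniformly in $c\in S$ and $x\in K$. For large $M$, every $\phi_x$ is therefore convex on all lines missing the origin, and by continuity on $R^n$.

For $\delta>0$, define the sublinear function

$$\tilde h(c)=\max_{x\in K}\left[c^Tx+\delta\phi_x(c)\right].$$

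For $c\in S$, the unique maximizer is $\hat x=P_K[\xi(c)+c/\delta]$, where $P_K$ is the nearest-point projection onto $K$. By Danskin's rule for differentiating a maximum, $\tilde h$ is differentiable at $c$, with

$$\nabla\tilde h(c)=\hat x+\delta\nabla\phi_{\hat x}(c).$$

If $y\in F(c)$, then $y=P_K(y+c/\delta)$. Since $P_K$ is nonexpansive, $\|\hat x-y\|\le\|\xi(c)-y\|$. The functions $\phi_x$ and their gradients are uniformly bounded on $S$, so both estimates hold for small $\delta$. $\square$

(7.2) *Let $\xi_0,\xi_1,\dots:S\to R^n$ be continuous. There is a description of $K$ by one constraint, with unique minimizers $x(c,r)$, that has the following property. For each $c$, the trajectory eventually traverses a polygonal path with successive vertices $z_k(c)$, $k\to\infty$, and*

$$\|z_k(c)-y\|\le\|\xi_k(c)-y\|+o(1)\quad\text{for all }y\in F(c).$$

*Proof.* Put

$$\beta=\min_Sh>0,\qquad t_k=2^{-k},\qquad\rho(t)=1-\tfrac12(t+t^2).$$

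Let $h_k$ be given by (7.1) for $\xi_k$ and $\varepsilon_k=\beta t_k^2/20$. Define $\sigma(c,t)$ for $t\le1$ by

$$\sigma(c,t_k)=\rho(t_k)h_k(c),\qquad\sigma(c,t)=(1-t/2)h(c)\quad\text{for }t\le0,$$

and by linear interpolation in $t$ on each $[t_{k+1},t_k]$. Each $\sigma(\cdot,t)$ is sublinear, and for $t>0$ it is differentiable away from $0$.

Fix $c\in S$. The slope of $\sigma(c,\cdot)$ on $[t_{k+1},t_k]$ differs from $-(\frac12+\frac34t_k)h(c)$ by at most $(\varepsilon_k+\varepsilon_{k+1})/t_{k+1}=\beta t_k/8$. It therefore lies between

$$-\left(\tfrac12+\tfrac78t_k\right)h(c)\quad\text{and}\quad-\left(\tfrac12+\tfrac58t_k\right)h(c).$$

These slopes increase with $k$ towards $-h(c)/2$, and $\sigma(c,\cdot)$ is continuous at $0$. So $\sigma(c,\cdot)$ is concave on $(-\infty,1]$, with slopes at most $-\beta/2$.

The set

$$H=\{(x,t):t\le1,\ c^Tx\le\sigma(c,t)\text{ for all }c\in S\}$$

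is thus the hypograph of a finite concave function $g$ on $R^n$. For $t\le1$, the level set $\{g\ge t\}$ has support function $\sigma(\cdot,t)$. In particular, $\{g\ge0\}=K$ and $g(0)=1$.

Minimizing (1.2) amounts to maximizing $c^Tx+r\ln t$ over the part of $H$ with $t>0$. The optimal $t=t(r)$ is the unique maximizer on $(0,1]$ of the strictly concave function $\sigma(c,t)+r\ln t$. The optimal $x$ is the unique support point

$$x(c,r)=\nabla_c\,\sigma[c,t(r)].$$

The function $t(r)$ is continuous, and the slope bound gives $t(r)\le2r/\beta$. As $r\to0$, the trajectory therefore traverses the polygonal path with vertices $z_k(c)=\rho(t_k)\nabla h_k(c)$. The gradients $\nabla h_k$ are uniformly bounded and $\rho(t_k)\to1$, so the estimate follows from (7.1). $\square$

A map $S\to R^n$ is of "*Baire class one*" if it is the pointwise limit of a sequence of continuous maps.

(7.3) **Theorem 4:** *A rule $\lambda$ on a convex body $K$ is realized by some description if and only if it is of Baire class one. In that case a single concave constraint, in general not differentiable, suffices.*

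*Proof.* Suppose that $\lambda$ is realized. By compactness and uniqueness of the minimizers, each map $c\mapsto x(c,1/k)$ is continuous. These maps converge pointwise to $\lambda$.

Conversely, let continuous maps $\xi_k$ converge pointwise to $\lambda$. Apply (7.2) with $y=\lambda(c)$. The vertices $z_k(c)$ converge to $\lambda(c)$, and so does the trajectory. $\square$

The same construction also produces divergence for all objectives with multiple optima at once.

(7.4) *Every convex body has a description by one concave constraint such that, for every $c\in S$, the set of accumulation points of $x(c,r)$ as $r\to0$ is the whole face $F(c)$.*

*Proof.* In (7.2), let the $\xi_k$ be constant maps that take each value in a countable dense subset of $K$ infinitely often. Every $y\in F(c)$ is then the limit of a subsequence of the vertices $z_k(c)$. $\square$
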